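\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtcolorbox{greybox}{colback=black!6,boxrule=0pt,sharp corners,breakable}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pcap}{\mathcal{P}_{\mathrm{cap}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Err}{Err}

\title{Proxy Runs as Random Reflections:\\ A Short Proof That Vertex Sampling Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression-based data mixing learns the value of each pretraining domain from small proxy runs, so its accuracy depends on how their mixes are drawn.
Baniecki, Biecek, and Pawelczyk proved that, under equal caps, random vertices of the capped simplex form an A-, D-, and E-optimal design in expectation, and that a large enough sample of them is nearly optimal.
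Their finite-sample guarantee invokes the matrix Chernoff inequality and, through it, Lieb's concavity theorem.
We prove their whole theorem, with the same hypotheses and constants, from elementary facts alone.
The idea is to replace each run by a reflection and expand a matrix exponential into products of these reflections.
A factor that occurs once in a product can be replaced by its mean, every other factor has norm one, and the resulting series sums in closed form.
The three optimality criteria follow together from the scalar Jensen inequality.
\end{abstract}

\section{Introduction}

A pretraining corpus is usually divided into domains, and data mixing decides how much of the token budget each of them receives.
Regression-based methods make this decision by fitting a model to a swarm of cheap proxy runs~\citep{liu2025}.
For a linear fit, \citet{baniecki2026} propose \textsc{LinMix}, which places the runs at random vertices of the set of admissible mixes.
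The main theoretical support for this choice is their Theorem~2.
It (i)~computes the expected information matrix of vertex sampling under equal caps, (ii)~shows that no design has a better one, and (iii)~bounds the estimation error of a sampled design.

\textbf{Where the difficulty lies.}
The first two parts are linear algebra.
The third needs a lower bound on the smallest eigenvalue of a sum of random matrices, which the original proof imports from \citet{tropp2012}.
That result rests on Lieb's concavity theorem, and the alternative routes to it that we know use other trace inequalities (Appendix~\ref{app:related}).

\textbf{Contributions.}
We prove the required eigenvalue bound directly, using only the exponential series, the inequality $\|AB\|\le\|A\|\|B\|$, and Markov's inequality~(\S\ref{sec:reflections}).
This proof takes three short steps and gives exactly the constant $8$ in the original sample size.
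We then derive all three parts of the theorem~(\S\ref{sec:theory}), replacing the block decomposition, Fischer's inequality, and the separate arguments for each criterion by one convexity argument.
No result of the source paper and no concentration inequality is assumed in this proof.
The same eigenvalue bound also covers paired runs and the companion theorem on Dirichlet sampling (Appendix~\ref{app:additional}).

\section{Background}

A mix over $d\ge2$ domains is a probability vector $\pi\in\mathbb{R}^d$.
For a uniform prior and an up-sampling factor $\kappa$, every weight is capped at $\kappa/d$.
As in \citet{baniecki2026}, we assume that $q:=d/\kappa$ is an integer in $\{1,\dots,d-1\}$, and write
\[
\Pcap:=\Big\{\pi : \sum_k\pi_k=1,\ 0\le\pi_k\le 1/q\Big\},
\qquad
\lambda_*:=\frac{\kappa-1}{d(d-1)} .
\]
Note that $0<\lambda_*\le1/d$, because $1<\kappa\le d$.
Throughout, $\|\cdot\|$ is the operator norm, $\preceq$ is the semidefinite order, and $\one$ is the all-ones vector.

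\textbf{Sampling $\Pi$.}
A design $\Pi\in\mathbb{R}^{m\times d}$ has the mixes $\pi_1,\dots,\pi_m$ as rows, and its information matrix is $H_\Pi:=\frac1m\sum_i\pi_i\pi_i^\top$.
\emph{Vertex sampling} generates each row independently.
It orders the domains uniformly at random and fills them to their caps, in that order, until the weights sum to one.

\textbf{Estimating $\beta$.}
The outcomes are $y=\Pi\beta+\xi$, where $\E[\xi\mid\Pi]=0$ and $v_{\min}I\preceq\mathrm{Cov}(\xi\mid\Pi)\preceq v_{\max}I$.
If $H_\Pi$ is invertible, least squares gives $\hat\beta-\beta=L\xi$ with $L:=(\Pi^\top\Pi)^{-1}\Pi^\top$ and $LL^\top=H_\Pi^{-1}/m$.
The error $\Err(\Pi):=\E[\|\hat\beta-\beta\|_2^2\mid\Pi]=\tr(L\,\mathrm{Cov}(\xi\mid\Pi)L^\top)$ therefore obeys
\begin{equation}\label{eq:ols}
\frac{v_{\min}}{m}\tr H_\Pi^{-1}\;\le\;\Err(\Pi)\;\le\;\frac{v_{\max}}{m}\tr H_\Pi^{-1}\;\le\;\frac{d\,v_{\max}}{m\,\lambda_{\min}(H_\Pi)} .
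\end{equation}

\section{Proxy Runs as Random Reflections}\label{sec:reflections}

For a vertex $\pi$, the matrix $X=q\pi\pi^\top$ projects onto the line through $\pi$, so $I-2X$ is the reflection in the hyperplane $\pi^\perp$.
Each such reflection has norm one, while their mean has norm strictly below one.
Lemma~\ref{lem:tail} turns this gap into a tail bound.

\begin{greybox}
\begin{lemma}[\textbf{Lower tail from reflections}]\label{lem:tail}
Let $\mu>0$, and let $X_1,\dots,X_m$ be independent random symmetric $d\times d$ matrices with $0\preceq X_i\preceq I$ and $\mu I\preceq\E X_i\preceq(1-\mu)I$.
Then
\[
\Pr\Big[\lambda_{\min}\Big(\sum_i X_i\Big)\le\frac{m\mu}{2}\Big]\le d\,e^{-m\mu/8}.
\]
\end{lemma}
\end{greybox}

\begin{proof}
Put $R_i:=I-2X_i$ and $S:=\sum_iR_i$.
The hypotheses say that $\|R_i\|\le1$ and $\|\E R_i\|\le1-2\mu$.

\emph{One word.}
Consider a product $W=R_{i_1}\cdots R_{i_k}$ in which $R_i$ occurs $n_i$ times, and condition on all $R_i$ with $n_i\ne1$.
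The other factors are independent and $W$ is linear in each of them, so the conditional expectation of $W$ is the same product with these factors replaced by their means.
Bounding the norm of that product by the product of the norms gives
\[
\|\E W\|\le(1-2\mu)^{\#\{i\,:\,n_i=1\}} .
\]

\emph{All words.}
Let $r>0$ and multiply out each power in $e^{rS}=\sum_kr^kS^k/k!$, a series that converges uniformly since $\|S\|\le m$.
Exactly $k!/(n_1!\cdots n_m!)$ words have the counts $n_1,\dots,n_m$, where $k=\sum_in_i$.
Hence
\begin{equation}\label{eq:words}
\|\E e^{rS}\|\le\sum_{n_1,\dots,n_m\ge0}\ \prod_{i=1}^m\frac{r^{n_i}}{n_i!}\,(1-2\mu)^{[n_i=1]}=(e^r-2\mu r)^m ,
\end{equation}
where $[n_i=1]$ is $1$ if $n_i=1$ and $0$ otherwise.

\emph{Markov's inequality.}
If $\lambda_{\min}(\sum_iX_i)\le m\mu/2$, then $S=mI-2\sum_iX_i$ has an eigenvalue of at least $m(1-\mu)$, so $\tr e^{rS}\ge e^{rm(1-\mu)}$.
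As $0\le\E\tr e^{rS}\le d\,\|\E e^{rS}\|$, Eq.~\eqref{eq:words} bounds the probability of this event by
\[
d\,e^{rm\mu}\,(1-2\mu re^{-r})^m\le d\exp\!\big(m\mu r(1-2e^{-r})\big).
\]
Take $r=1/4$ and use $e^{-r}\ge3/4$.
\end{proof}

The choice of letters is what makes this crude estimate sufficient.
Applied to the centered matrices $X_i-\E X_i$, the same count gives an exponent of order $m\mu^2$, which loses a factor of at least $d$ in our application.
With reflections, a repeated letter costs no more than the identity matrix, and every letter that occurs once gains a factor $1-2\mu$.
The exponent is thus linear in $\mu$.

\section{Theoretical Analysis}\label{sec:theory}

We can now prove Theorem~2 of \citet{baniecki2026}.

\begin{greybox}
\begin{theorem}[\textbf{Optimality of vertex sampling under equal caps}]\label{thm:main}
Let $\Pi$ be drawn by vertex sampling, and let $V:=\E[\pi_i\pi_i^\top]$.
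\begin{enumerate}
\item[(i)] Each run puts weight $1/q$ on every domain of a uniformly random $q$-subset.
The matrix $V$ acts as $1/d$ on $\one$ and as $\lambda_*$ on $\one^\perp$.
In particular, $\tr V^{-1}=d+d(d-1)^2/(\kappa-1)$.
\item[(ii)] If $H$ is positive definite and lies in the convex hull of $\{\pi\pi^\top:\pi\in\Pcap\}$, then
\[
\lambda_{\min}(H)\le\lambda_*,\qquad
\tr H^{-1}\ge d+\frac{d(d-1)^2}{\kappa-1},\qquad
\det H\le\frac{\lambda_*^{d-1}}{d},
\]
and $H=V$ attains all three bounds.
The hull contains the information matrix of any design on $\Pcap$, and its expectation if the design is random.
\item[(iii)] Let $\delta\in(0,1)$ and $m\ge\frac{8\kappa(d-1)}{\kappa-1}\ln(d/\delta)$.
With probability at least $1-\delta$,
\[
\lambda_{\min}(H_\Pi)\ge\frac{\lambda_*}{2}
\qquad\text{and}\qquad
\Err(\Pi)\le\frac{2d^2(d-1)}{m(\kappa-1)}\,v_{\max}.
\]
\end{enumerate}
\end{theorem}
\end{greybox}

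\begin{proof}
\emph{Part (i).}
The fill stops after the first $q$ domains of a uniform ordering, which gives the first claim.
By symmetry, $V$ is a linear combination of $I$ and $\one\one^\top$, so it acts as a scalar on $\one^\perp$.
Since $V\one=\E\pi_i=\one/d$ and $\tr V=\E\|\pi_i\|_2^2=\kappa/d$, this scalar is $(\kappa/d-1/d)/(d-1)=\lambda_*$.
Thus $\tr V^{-1}=d+(d-1)/\lambda_*$.

\emph{Part (ii).}
The hull is convex and compact, so it is closed under averages and expectations.
Every $\pi\in\Pcap$ has $\one^\top\pi=1$ and $\|\pi\|_2^2\le\max_k\pi_k\le\kappa/d$.
Hence $\one^\top H\one=1$ and $\tr H\le\kappa/d$.
Let $H$ have eigenvalues $h_j$ with orthonormal eigenvectors $b_j$, and put $w_j:=(b_j^\top\one)^2/d$.
These weights are nonnegative and sum to one, and the two constraints become
\[
\sum_jw_jh_j=\frac1d,\qquad\sum_j\frac{1-w_j}{d-1}\,h_j\le\lambda_* .
\]
Both sums are weighted averages of the eigenvalues, so the second gives $\lambda_{\min}(H)\le\lambda_*$.
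For a convex decreasing function $f$ on $(0,\infty)$, Jensen's inequality for each average gives
\[
\sum_jf(h_j)=\sum_jw_jf(h_j)+\sum_j(1-w_j)f(h_j)\ge f(1/d)+(d-1)f(\lambda_*).
\]
The choices $f(x)=1/x$ and $f(x)=-\ln x$ are the other two bounds.
Equality for $V$ follows from part~(i) and $\lambda_*\le1/d$.

\emph{Part (iii).}
Let $X_i:=q\pi_i\pi_i^\top$, a rank-one projection, and let $\mu:=q\lambda_*=\frac{\kappa-1}{\kappa(d-1)}$.
The $d\ge2$ eigenvalues of $\E X_i=qV$ are at least $\mu$ and sum to one, so they are at most $1-\mu$.
Lemma~\ref{lem:tail} therefore applies, and the condition on $m$ is exactly $d\,e^{-m\mu/8}\le\delta$.
Since $\sum_iX_i=qmH_\Pi$, we get $\lambda_{\min}(H_\Pi)\ge\lambda_*/2$ with probability at least $1-\delta$.
On this event, Eq.~\eqref{eq:ols} gives $\Err(\Pi)\le2d\,v_{\max}/(m\lambda_*)$, which is the claimed bound.
\end{proof}

The proof of part~(ii) shows slightly more than is stated: $V$ minimizes $\tr f(H)$ for every convex decreasing $f$.

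\section{Conclusion}

The optimality of vertex sampling, including its finite-sample guarantee, has a complete elementary proof.
Symmetry determines the expected design, two weighted averages show that it is optimal, and a count of words in reflections shows that a sample comes close to it.
Appendix~\ref{app:limitations} describes what this argument does not give.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Design of experiments.}
Theorem~\ref{thm:main} is due to \citet{baniecki2026}, and we know of no earlier proof besides theirs.
We keep their two linear constraints on $H$ and the standard reduction in Eq.~\eqref{eq:ols}.
That a fully symmetric information matrix of maximal trace is optimal for many criteria at once is the principle of \citet{kiefer1975}, and \citet{jacroux1983} treat such families of criteria for the related spring balance designs.
Applying Jensen's inequality to squared eigenvector coordinates is the usual proof of Peierls's inequality.
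Part~(ii) adapts these classical ideas.
\citet{mao2026} also bring optimal design to proxy swarms, in a study of response surface models.

\paragraph{Matrix concentration.}
The inequality in Lemma~\ref{lem:tail} is a special case of Theorem~1.1 of \citet{tropp2012}, so only its proof is offered as new.
Applying Markov's inequality to a trace exponential is the method of \citet{ahlswede2002}.
To bound the expectation, they and \citet{oliveira2010} use the Golden--Thompson inequality, which also suffices for the identically distributed summands of Theorem~\ref{thm:main}, while \citet{tropp2012} uses Lieb's theorem.
\citet{mackey2014} avoid both by combining exchangeable pairs with a mean value trace inequality.
\citet{tropp2016} gives an elementary bound on the expected norm from symmetrization and a trace version of the inequality of arithmetic and geometric means.
Eq.~\eqref{eq:words} takes the place of all these tools, and no step of its proof reorders two matrices.

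\paragraph{Counting words.}
Expanding a matrix power into words and exploiting the letters that occur once is the classical moment method.
The closest use we know is the proof by \citet{alon1994}, following \citet{broder1987}, that random Cayley graphs expand.
There, one such letter makes a whole word uniformly distributed in the group.
Here, each such letter gives only a small contraction, and the exponential series collects these gains into a product.
We have not seen this count combined with the substitution $X\mapsto I-2X$ to obtain a multiplicative Chernoff bound.

\section{Additional Results}\label{app:additional}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.
It recovers two further results of \citet{baniecki2026} that originally relied on the matrix Chernoff inequality.

\subsection{Pairing the runs preserves the guarantee}

In practice, \textsc{LinMix} draws $m/2$ independent orderings and uses each of them once forwards and once backwards.

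\begin{greybox}
\begin{corollary}[\textbf{Paired vertex sampling}]
For $\kappa\ge2$ and even $m$, part~(iii) of Theorem~\ref{thm:main} also holds for paired runs.
\end{corollary}
\end{greybox}

\begin{proof}
Let $\mu:=q\lambda_*\le1/d$.
The two runs of a pair have disjoint supports because $2q\le d$.
Thus $Y_j:=q(\pi_{2j-1}\pi_{2j-1}^\top+\pi_{2j}\pi_{2j}^\top)$ is a projection with mean $2qV$.

\emph{Case $d\ge4$.}
Put $T:=(\lambda_*V^{-1})^{1/2}$, so that $\|T\|\le1$.
The matrices $TY_jT$ lie between $0$ and $I$ and have mean $2\mu I$, where $2\mu\le1/2$.
Apply Lemma~\ref{lem:tail} to these $m/2$ matrices with $2\mu$ in place of $\mu$.
With probability at least $1-d\,e^{-m\mu/8}$, it gives $TH_\Pi T\succeq\frac12\lambda_*I$, that is, $H_\Pi\succeq\frac12V\succeq\frac12\lambda_*I$.

\emph{Case $d\le3$.}
Now $q=1$ and $\mu=\lambda_*=1/d$, and $mH_\Pi$ is diagonal with binomial entries $B$ of mean $m\mu$.
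The scalar Chernoff bound $\Pr[B\le\E B/2]\le e^{-\E B/8}$ and a union bound give $H_\Pi\succeq\frac12\lambda_*I$ with the same probability.

In both cases, Eq.~\eqref{eq:ols} completes the proof.
\end{proof}

\subsection{The same lemma bounds the error of Dirichlet sampling}

For $p\ge0$, let $\zeta_d(p):=\sum_{k=1}^dk^{-p}$, and let $a_k:=k^{-p}/\zeta_d(p)$ be the tempered Zipfian prior.
Dirichlet sampling draws independent, uncapped rows $\pi_i\sim\mathrm{Dirichlet}(\gamma_ia)$ with $\gamma_i$ log-uniform on $[\gamma_{\mathrm{lo}},\gamma_{\mathrm{hi}}]$.
Write
\[
c:=\E\frac{1}{1+\gamma_i}=1-\frac{\ln\big((1+\gamma_{\mathrm{hi}})/(1+\gamma_{\mathrm{lo}})\big)}{\ln(\gamma_{\mathrm{hi}}/\gamma_{\mathrm{lo}})},
\qquad Z:=d^{1+p}\zeta_d(p).
\]
The next statement is Theorem~1 of \citet{baniecki2026}.
Our only real change to its proof is in part~(i).
Part~(ii) follows their argument, which uses the inequality of \citet{groves1969}.

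\begin{greybox}
\begin{theorem}[\textbf{Error of Dirichlet sampling}]
Let $\Pi$ be drawn by Dirichlet sampling.
\begin{enumerate}
\item[(i)] If $\delta\in(0,1)$ and $m\ge8d^p\zeta_d(p)\ln(d/\delta)/c$, then $\Err(\Pi)\le2v_{\max}Z/(mc)$ with probability at least $1-\delta$.
\item[(ii)] If $m\ge d$, then $\E\Err(\Pi)\ge\frac{v_{\min}}{mc}\big(\frac{Z}{1+p}-(1-c)d\big)$.
\end{enumerate}
When $d\ge2(1+p)$ and $v_{\min}=v_{\max}=\sigma^2$, both bounds lie between $\frac{1}{2(1+p)}$ and $2$ times $\sigma^2Z/(mc)$.
For fixed $p$, the order of $Z$ is $d^2$ if $p<1$, $d^2\ln d$ if $p=1$, and $d^{1+p}$ if $p>1$.
\end{theorem}
\end{greybox}

\begin{proof}
Let $D:=\operatorname{diag}(a)$.
The Dirichlet second moments are $\E[\pi_i\pi_i^\top\mid\gamma_i]=(D+\gamma_iaa^\top)/(1+\gamma_i)$, so $\bar H:=\E H_\Pi=cD+(1-c)aa^\top$.

\emph{Part (i).}
Let $X_i:=\pi_i\pi_i^\top$, which satisfies $\tr X_i\le1$, and let $\mu:=ca_d=cd/Z$.
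The eigenvalues of $\bar H$ are at least $\mu$ and sum to at most one, so they are at most $1-\mu$.
Lemma~\ref{lem:tail} gives $\lambda_{\min}(H_\Pi)\ge\mu/2$ with probability at least $1-\delta$, and Eq.~\eqref{eq:ols} gives the claim.

\emph{Part (ii).}
Each row has a density on the simplex and so almost surely avoids any given proper subspace.
Hence $H_\Pi$ is almost surely invertible.
Direct multiplication shows that $G:=(D^{-1}-(1-c)\one\one^\top)/c$ is the inverse of $\bar H$.
Expanding the squared Frobenius norm of $H_\Pi^{-1/2}-H_\Pi^{1/2}G$ gives $\tr H_\Pi^{-1}\ge2\tr G-\tr(GH_\Pi G)$, and therefore
\[
\E\tr H_\Pi^{-1}\ge\tr G=\frac1c\Big(\zeta_d(p)\sum_{k=1}^dk^p-(1-c)d\Big).
\]
Now use $\sum_kk^p\ge d^{1+p}/(1+p)$ and Eq.~\eqref{eq:ols}.

\emph{Rate.}
We have $Z\ge d^2$, so $d\ge2(1+p)$ implies $(1-c)d\le Z/(2(1+p))$.
The orders of $Z$ follow by comparing $\zeta_d(p)$ with $\int_1^dx^{-p}\,dx$.
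\end{proof}

\section{Limitations}\label{app:limitations}

Lemma~\ref{lem:tail} is not a proof of the full matrix Chernoff inequality.
It concerns only the lower tail, and it requires $\E X_i\preceq(1-\mu)I$, which is automatic when $d\ge2$ and $\tr X_i\le1$.
It also gives the exponent $m\mu/8$ rather than the sharper $m\mu(1-\ln2)/2$ of \citet{tropp2012}.
None of these restrictions affects the theorems above, whose original statements use the constant $8$.
Like the original theorem, Theorem~\ref{thm:main} assumes equal caps, and we do not address unequal ones.

\end{document}
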